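# Reaching Approximate Equilibrium in Multi-robot Generalized Task Assignment with Polynomially Many Bids

Claude

*Autonomous unpublished manuscript*

***Abstract*— The auction of Luo, Chakraborty and Sycara for the multi-robot generalized assignment problem (MR-GAP) stops when each robot's task set is an approximate best response to the others. The known bound on its number of iterations depends on the magnitudes of the payoffs. We ask for which approximation factors such an equilibrium can be found in polynomial time. Given an α-approximate knapsack subroutine, we design an auction that reaches a 2.62α-approximate equilibrium after O(nm³(n+1/ε)) bids, for n robots, m tasks and arbitrary nonnegative payoffs. It can start from any assignment, and it loses at most ε times the optimum in total payoff. The result holds for all resource constraints that are closed under taking subsets, and the auction can run over a connected synchronous network. We also show that, for every fixed δ>0, finding a (1+m^(−δ))-approximate equilibrium is PLS-complete on a class of instances where every knapsack problem is trivial and every task has at most two bidders.**

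## I. INTRODUCTION

In MR-GAP, robots with limited resource budgets divide a set of tasks among themselves. The payoff and the resource consumption of a task both depend on the robot that performs it. Luo, Chakraborty and Sycara [1] proposed a distributed auction for this problem. The price of a task is its payoff to the current holder, and robots take turns solving knapsack problems at these prices. With an α-approximate knapsack subroutine, the auction ends at an *α-approximate equilibrium*, whose total payoff is within a factor 1+α of the optimum.

Equilibrium is a guarantee to each robot: no feasible task set, after compensating the current holders, is worth much more than what the robot has. It matters when robots are free to bid again, or belong to different operators. However, the iteration bound in [1] is proportional to the total payoff divided by the smallest payoff increment, which can be exponential in the input size. This raises a question: **for which factors can an approximate equilibrium be found in polynomial time?**

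Ignoring small increments does not answer it. An increment that is negligible for the team may be all that one robot can earn. That robot may also take an expensive task for a tiny net gain. The displaced robot then changes its whole task set, and the bidding for expensive tasks starts over.

In this paper, we show that a constant factor is achievable. Our auction lowers a reserve price in phases. Final prices of one phase serve as ceilings on payoffs in the next, and each robot receives a temporary bonus on the first task set with which it finishes a phase. The ceilings keep small bids from setting off large changes, and the bonus limits what the ceilings cost each robot. The outcome is a 2.62α-approximate equilibrium, and the bound on the number of bids does not depend on the payoffs (Theorems 1–3).

We then show that a factor 1+m^(−δ) is as hard to reach as a local optimum of any problem in the class PLS of polynomial local search problems (Theorem 4). So, unless all of PLS can be solved in polynomial time, the fully polynomial approximation scheme (FPTAS) for one robot's best response has no counterpart for the team's equilibrium.

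## II. RELATED WORK

The total payoff of GAP can be approximated efficiently. The algorithm of Cohen, Katzir and Raz [2], which is the first round of the auction in [1], has ratio 1+α. Linear programming gives a fraction 1−1/e−ε of the optimum [3], and slightly more [4]. Approximate local optima can also be found efficiently when the error is measured against the total objective [5]. These results do not bound what an individual robot can gain relative to its own payoff.

The auction of [1] is closely related to the best-response process of Christodoulou, Kovács and Schapira [6] for simultaneous second-price auctions with XOS valuations, that is, maxima of additive functions. Dobzinski, Fu and Kleinberg [7] gave efficient equilibrium algorithms for several submodular settings. For XOS valuations they proved an exponential lower bound for a restricted class of algorithms, and left the general case open. Knapsack valuations are XOS but need not be submodular. Kawase and Iwasaki [8], [9] studied a different notion, approximately stable matching, with factors that depend on the sizes or on the type of constraint.

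The closest algorithms are those for approximate equilibria in potential games. They give a factor 3+ε for cut games [10], since improved to 2.7371 [11], and 2+ε for linear congestion games [12]. For constraint satisfaction games the factor grows with the number of players in a constraint [13]. We borrow from [12] the plan of letting each player act at two consecutive scales and then fixing its strategy. Those analyses do not directly apply here, because one bid can cost another robot arbitrarily more than it gains the bidder, and a task can have any number of bidders. We know of no earlier polynomial algorithm for any constant-factor equilibrium of MR-GAP.

Our decreasing reserve is in the spirit of the ε-scaling of Bertsekas [14]. A bonus on owned items was used to prove existence of market equilibria with an endowment effect [15], [16]. Our hardness proof starts from the problem FLIP [17] and uses gates of decreasing weight as in [18]. Like the proof of Skopalik and Vöcking [19] for congestion games, it gives each bit of the objective its own scale. Their construction relies on steep latency functions, which MR-GAP lacks. We instead pass a certificate up a tower of registers of increasing weight.

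## III. PROBLEM FORMULATION

There are robots $r_1,\dots,r_n$ and tasks $1,\dots,m$. Robot $r_i$ has budget $N_i$, and task $j$ gives it payoff $a_{ij}\ge0$ and consumes $w_{ij}\ge0$. Its feasible task sets form the family

$$\mathcal F_i=\Big\{S:\sum_{j\in S}w_{ij}\le N_i\Big\}.$$

Section IV uses only the fact that $\mathcal F_i$ is closed under taking subsets. We set $a_{ij}=0$ when $\{j\}\notin\mathcal F_i$, and assume $a_{\max}=\max_{i,j}a_{ij}>0$. We write $a_i(S)=\sum_{j\in S}a_{ij}$, similarly for other vectors, and $z^+=\max(z,0)$.

An *assignment* $J=(J_1,\dots,J_n)$ consists of disjoint sets $J_i\in\mathcal F_i$. Let $P_j=a_{kj}$ if $j\in J_k$, and $P_j=0$ if $j$ is unassigned. The total payoff is $F(J)=\sum_jP_j$, and its maximum is $\mathrm{OPT}\ge a_{\max}$. The worth of a set $S$ to $r_i$, after compensating the other holders, is

$$H_i(J,S)=\sum_{j\in S\cap J_i}a_{ij}+\sum_{j\in S\setminus J_i}(a_{ij}-P_j).$$

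*Definition 1 (equivalent to Definition 4 of [1]):* An assignment $J$ is a *β-approximate equilibrium* if $H_i(J,S)\le\beta\,a_i(J_i)$ for all $i$ and all $S\in\mathcal F_i$. It is an *exact equilibrium* when $\beta=1$.

An optimal assignment is an exact equilibrium, because switching $r_i$ to $S$ changes $F$ by $H_i(J,S)-a_i(J_i)$.

Each robot has a deterministic subroutine $\mathit{knapsack}_i$ with ratio $\alpha\ge1$. Given values $v\in\mathbb R^m$, it returns a feasible set $S$ of tasks of positive value such that $\alpha\,v(S)\ge\sum_{j\in S'}v_j^+$ for all $S'\in\mathcal F_i$.

## IV. ALGORITHM DESIGN AND PERFORMANCE ANALYSIS

We first define the prices and bids and state the auction. We then bound its length, its equilibrium factor and its total payoff, and finally remove the need for shared memory.

### A. Preliminary Concepts

Fix a bonus rate $\lambda\in[1/2,1]$ and an accuracy $\varepsilon\in(0,1]$. The auction runs in phases. Within a phase, there is a fixed *reserve price* $\theta>0$, and each task has a fixed *ceiling* $c_j$.

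A robot is *waiting*, *anchored* or *retired*. It waits until it first finishes a phase with a nonempty task set. That set becomes its *anchor* $B_i$. The robot is anchored during the next phase, and then it retires. Tasks held by retired robots are *closed* and are never reassigned. All other tasks are *open*.

*Definition 2:* For a robot $r_i$ that is not retired and an open task $j$, the *working payoff* is

$$b_{ij}=\begin{cases}(1+\lambda)c_j&\text{if }r_i\text{ is anchored and }j\in B_i,\\ \min(a_{ij},c_j)&\text{otherwise.}\end{cases}$$

The *price* of an open task is $p_j=b_{kj}$ if $r_k$ holds it, and $p_j=\theta$ if it is unassigned. Its *value* to $r_i$ is

$$v_{ij}=\begin{cases}b_{ij}-\theta&\text{if }j\in J_i,\\ b_{ij}-p_j&\text{otherwise.}\end{cases}$$

Closed tasks have value zero.

*Definition 3:* In a *bid*, a robot $r_i$ that is not retired replaces $J_i$ by a set $S$. Other robots lose their tasks in $S$, and the tasks in $J_i\setminus S$ become unassigned. Three kinds of bids are allowed.

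- *Entry bid:* $J_i=\emptyset$ and $S=\{j\}$, where $v_{ij}>0$.
- *Knapsack bid:* $S=\mathit{knapsack}_i(v_i)$ and $v_i(S)\ge v_i(J_i)+\theta/2$.
- *Return bid:* $r_i$ is anchored, $S=B_i$ and $v_i(S)\ge v_i(J_i)+\theta/2$.

Each bid preserves feasibility. Let $\Phi$ be the sum of the prices of the open tasks. A bid adds $v_{ij}$ to the price of each $j\in S\setminus J_i$, and subtracts $v_{ij}$ from the price of each $j\in J_i\setminus S$. Hence it increases $\Phi$ by exactly $v_i(S)-v_i(J_i)>0$.

### B. Auction Design with Ceilings and Anchors

**Algorithm 1** (input: any assignment $J^0$, possibly empty)

1. Make all robots waiting and all tasks open. Set $c_j=a_{\max}$, $\theta=\varepsilon a_{\max}/(2m)$ and $J_i=\{j\in J^0_i:a_{ij}>\theta\}$.
2. Run a phase: execute allowed bids one at a time, entry bids first, until there are none.
3. Set $c_j\leftarrow\min(c_j,p_j)$ for every open task.
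4. Retire all anchored robots and close their tasks.
5. Make every waiting robot with $J_i\ne\emptyset$ anchored, with $B_i=J_i$.
6. If some robot is now anchored, let $A=\theta$. Otherwise let $A$ be the largest payoff of a waiting robot for an open task, or zero if there is no such pair.
7. If $A=0$, output $J$. Otherwise set $\theta\leftarrow A/(10m)$ and go to Step 2.

We write $\theta_s$ for the reserve in phase $s$, and $c^s_j$ for the ceiling after that phase, with $c^0_j=a_{\max}$. Ceilings never increase. At the end of a phase there is no knapsack bid, so every robot that is not yet retired satisfies

$$\sum_{j\in S}v_{ij}^+\le\alpha\big(v_i(J_i)+\theta/2\big)\qquad\text{for all }S\in\mathcal F_i.\tag{1}$$

### C. Performance Analysis

*Lemma 1:* During phase $s$, every open task that is held has price greater than $\theta_s$. After Step 5 of that phase:

(a) every waiting robot holds nothing and has $a_{ij}\le c^s_j$ for all tasks $j$;

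(b) every open task either lies in the anchor $B_i$ of an anchored robot and has $c^s_j=a_{ij}>\theta_s$, or is unassigned and has $c^s_j=\theta_s$;

(c) every closed task has $P_j\ge c^s_j$;

(d) if another phase follows, then $\theta_{s+1}\le\theta_s/(10m)$.

*Proof:* We use induction on $s$. By Step 1 or the induction hypothesis, three facts hold at the start of phase $s$. Open tasks have ceilings above $\theta_s$, held open tasks have prices above $\theta_s$, and waiting robots have $a_{ij}\le c^{s-1}_j$. In particular, $b_{ij}=a_{ij}$ for waiting robots.

Entry and knapsack bids contain only tasks of positive value, and a return bid has $b_{ij}=(1+\lambda)c_j^{s-1}>\theta_s$. So held open tasks keep prices above $\theta_s$.

A robot that remains waiting holds nothing and has no entry bid. Thus $a_{ij}\le p_j$ for every open $j$, which gives (a).

Step 3 sets the ceiling to $\theta_s$ for an unassigned task, and to $p_j=a_{ij}$ for a task held by a waiting robot $r_i$. This gives (b).

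For a task held by an anchored robot $r_i$, Step 3 sets the ceiling to $\min(a_{ij},c^{s-1}_j)$. This includes the case $j\in B_i$, where $c^{s-1}_j=a_{ij}$. Earlier closed tasks are unchanged, so (c) holds.

Finally, if no robot is anchored in Step 6, then (a) and (b) give $A\le\theta_s$. Otherwise $A=\theta_s$. This proves (d). ■

The next lemma shows the purpose of the ceilings. Every phase after the first starts with $\Phi$ close to its largest possible value, however large the payoffs of the anchored robots are.

*Lemma 2:* In a phase $s\ge2$, the total increase of $\Phi$ is at most $10m^2\theta_s$, and

$$\sum_j\big(c^{s-1}_j-c^s_j\big)\le m\theta_{s-1}.\tag{2}$$

*Proof:* For an open task, let $\bar p_j=(1+\lambda)c^{s-1}_j$ if it lies in the anchor of an anchored robot, and $\bar p_j=c^{s-1}_j$ otherwise. Then $p_j\le\bar p_j$ throughout the phase.

At the start, anchor tasks have $p_j=\bar p_j$, and the other open tasks have $\bar p_j=\theta_{s-1}$. Since $\Phi$ only increases,

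$$0\le\sum_{j\text{ open}}(\bar p_j-p_j)\le m\theta_{s-1}$$

throughout the phase. Step 3 lowers a ceiling by $(c^{s-1}_j-p_j)^+\le\bar p_j-p_j$, which proves (2).

If some robot is anchored, the increase of $\Phi$ is at most $m\theta_{s-1}=10m^2\theta_s$. If none is, all prices are at most $A=10m\theta_s$, and the same bound holds. ■

*Theorem 1:* Algorithm 1 stops after at most $2n$ phases, $O(nm^3(n+1/\varepsilon))$ bids and $O(nm^2(n+1/\varepsilon))$ knapsack calls.

*Proof:* A phase that starts with an anchored robot retires it. In a phase that starts with none, some waiting robot has a payoff above the reserve for an open task. That phase cannot end with all open tasks unassigned, so it anchors a robot. Each robot is anchored and retired at most once, giving at most $2n$ phases.

Call knapsack and return bids *major*. Each raises $\Phi$ by at least $\theta/2$. By Lemma 2, a phase after the first has at most $20m^2$ major bids. The first has at most $4m^2/\varepsilon$, because $\Phi\le ma_{\max}$ in that phase.

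An entry bid lowers no price, and it raises one price $p_j$ to one of the at most $n$ numbers $b_{ij}$. So at most $nm$ entry bids occur in a row. Finding a major bid, or establishing that there is none, takes at most $n$ knapsack calls. The bounds follow. ■

Every reserve is a payoff, possibly multiplied by $\varepsilon/(2m)$, divided by at most $2n$ factors of $10m$. Thus all numbers have polynomial length when the input is rational.

*Lemma 3:* Let $P_j$ refer to the output assignment. For every phase $s$,

$$\sum_j\big(c^s_j-P_j\big)^+\le2m\theta_s.$$

*Proof:* Let $z$ be the last phase. No robot is anchored at termination, so Lemma 1(b) and (c) give $\sum_j(c^z_j-P_j)^+\le m\theta_z$. Adding (2) for phases $s+1,\dots,z$ bounds the required sum by $m(\theta_s+\dots+\theta_z)$. By Lemma 1(d), this is at most $2m\theta_s$. ■

*Theorem 2:* The output of Algorithm 1 is a β-approximate equilibrium with

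$$\beta=\alpha\cdot\max\{2+\lambda,\;1+1/\lambda\}.$$

For $\lambda=13/21$, this is $55\alpha/21<2.62\alpha$.

*Proof:* Let $J$ be the output, and fix $r_i$ and $S\in\mathcal F_i$. Suppose first that $r_i$ is never anchored. For closed tasks, Lemma 1 gives $a_{ij}\le c_j\le P_j$. For open tasks, the stopping rule gives $a_{ij}=0$. Hence $H_i(J,S)\le0$.

Now suppose that $r_i$ is anchored after phase $s$ and retires after phase $s+1$. Write $\theta=\theta_s$, $\theta'=\theta_{s+1}=\theta/(10m)$ and $c=c^s$. Split its final payoff into

$$x=a_i(J_i\cap B_i),\qquad y=a_i(J_i\setminus B_i).$$

Splitting each payoff at its ceiling gives $H_i(J,S)=U+L$, where

$$U=\sum_{j\in S}(a_{ij}-c_j)^+,\qquad L=\sum_{j\in S}\min(a_{ij},c_j)-\sum_{j\in S\setminus J_i}P_j.$$

*(i) The part above the ceilings.* Use the prices and values at the end of phase $s$. The robot was waiting in that phase, so $a_{ij}\le c^{s-1}_j$. If $a_{ij}>c_j$, the ceiling of $j$ must have fallen in that phase. Then $j$ was open, $c_j=p_j$, and $a_{ij}-c_j\le v_{ij}$. Since $B_i\neq\emptyset$, we also have $v_i(B_i)\le a_i(B_i)-\theta$. By (1),

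$$U\le\alpha\big(a_i(B_i)-\theta/2\big).\tag{3}$$

*(ii) The part below the ceilings.* From here on, use the prices and values at the end of phase $s+1$. There are three cases for the contribution of $j\in S$ to $L$.

- If $j$ was closed before phase $s+1$, it contributes at most $c_j-P_j\le0$.
- If $j\in J_i$, it contributes $\min(a_{ij},c_j)\le b_{ij}=v_{ij}+\theta'$.
- Otherwise $c^{s+1}_j$ equals $c_j$ or $p_j$. In either case $\min(a_{ij},c_j)-c^{s+1}_j\le v_{ij}^+$. So $j$ contributes at most $v_{ij}^++(c^{s+1}_j-P_j)^+$.

We sum these bounds and apply (1) and Lemma 3. As $v_i(J_i)\le(1+\lambda)x+y$, we obtain

$$L\le\alpha\big((1+\lambda)x+y+\theta'/2\big)+3m\theta'.\tag{4}$$

*(iii) The payoff of the anchor.* The anchors in a phase are disjoint. So each $j\in B_i\setminus J_i$ has $p_j\le c_j=a_{ij}$, and hence $v_{ij}\ge\lambda a_{ij}$. Each $j\in J_i\setminus B_i$ has $v_{ij}\le a_{ij}$. There is no return bid, so

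$$\lambda\big(a_i(B_i)-x\big)-y\le v_i(B_i)-v_i(J_i)<\theta'/2.$$

Since $\lambda\ge1/2$,

$$a_i(B_i)\le x+y/\lambda+\theta'.\tag{5}$$

Combining (3)–(5) with $\theta/2=5m\theta'$ yields

$$H_i(J,S)\le\alpha\big((2+\lambda)x+(1+1/\lambda)y\big)+\big(3m-\alpha(5m-\tfrac32)\big)\theta'.$$

The last term is negative because $\alpha,m\ge1$. Since $x+y=a_i(J_i)$, the theorem follows. ■

The two coefficients are equal at $\lambda=(\sqrt5-1)/2$, where $\beta=\alpha(3+\sqrt5)/2$. We use the nearby rational value $\lambda=13/21$ from now on.

*Theorem 3:* The output of Algorithm 1 satisfies

$$F(J)\ge\max\Big\{F(J^0),\ \frac{\mathrm{OPT}}{1+\alpha}\Big\}-\varepsilon\,\mathrm{OPT}.$$

*Proof:* Let $\Phi_1$ be the value of $\Phi$ at the end of the first phase. Prices in that phase are at most $a_{\max}$, so $\Phi_1=\sum_jc^1_j$. Lemma 3 gives

$$F(J)\ge\Phi_1-2m\theta_1\ge\Phi_1-\varepsilon\,\mathrm{OPT}.$$

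After Step 1 we have $\Phi\ge F(J^0)$, and so $\Phi_1\ge F(J^0)$.

Next, let $J^*$ be optimal, and let $J^1$ be the assignment at the end of the first phase. At that time $a_{ij}\le p_j+v_{ij}^+$ for all $i,j$. Moreover, $\sum_{j\in J_i^*}v_{ij}^+\le\alpha\,a_i(J^1_i)$. This follows from (1) if $J^1_i\ne\emptyset$, and from the absence of entry bids otherwise. Summing over the robots gives $\mathrm{OPT}\le\Phi_1+\alpha F(J^1)\le(1+\alpha)\Phi_1$. ■

*Corollary 1:* For every fixed $\varepsilon>0$, a 2.62-approximate equilibrium of MR-GAP with expected total payoff at least $(1-1/e-\varepsilon)\mathrm{OPT}$ can be computed in polynomial time.

*Proof:* The algorithm of [3] gives an assignment $J^0$ with expected payoff at least $(1-1/e-\varepsilon/2)\mathrm{OPT}$. Run Algorithm 1 from $J^0$ with accuracy $\varepsilon/2$, using the knapsack FPTAS with $\alpha=1.0003$. ■

The following example shows that the factor $55/21$ is tight for Algorithm 1 when $\alpha=1$.

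*Example 1:* Let $d\ge2$ and $\theta=(1+\lambda)/d$. Robot $r_1$ can perform either one task of payoff $1+\theta$, which it holds in $J^0$, or $d$ small tasks of payoff $(2+\lambda)/d$ each. Robot $r_2$ has a separate task of payoff $2m\theta/\varepsilon$, which makes $\theta_1=\theta$. In the first phase, both options of $r_1$ have value 1. In the second, the small tasks have total working payoff $1+\lambda$, less than that of the anchor. So $r_1$ never moves, and its ratio $(2+\lambda)/(1+\theta)$ tends to $55/21$ as $d$ grows.

The same analysis gives an approximate answer to the communication question in [7].

*Corollary 2:* Consider simultaneous second-price auctions with XOS bidders whose additive clauses have entries of polynomial bit length. With polynomial communication and unrestricted local computation, one can find bids without overbidding at which no bidder can increase its utility by more than a factor 2.62.

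*Proof:* Replace the pairs $(i,j)$ by *offers*. An offer of bidder $i$ consists of a clause and a task, and its payoff is the corresponding entry. A set of offers is feasible if all of them use the same clause. The sets $J_i$ and $B_i$ now consist of offers, and the bonus applies to the offers in $B_i$. In $H_i$, in the values, and in the cases of (ii), an offer is treated as the bidder's own whenever the bidder holds its task. An entry bid uses the bidder's offer of largest working payoff on the chosen task.

A bid still raises $\Phi$ by $v_i(S)-v_i(J_i)$, and entry bids still use at most $n$ prices per task in a phase. The proofs of Lemmas 1–3 and Theorems 1–2 therefore apply with $\alpha=1$. Each bid communicates $O(m)$ numbers.

In the second-price auctions, let each bidder bid the payoffs of its final offers, and zero elsewhere. These bids lie below one of its clauses, so it does not overbid on any set. It pays nothing and has utility at least $a_i(J_i)$. Any deviation gives utility at most $\max_SH_i(J,S)\le2.62\,a_i(J_i)$. ■

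### D. Distributed Implementation

We adapt the message passing of [1]. Assume a connected synchronous network with a known bound Δ on its diameter. Every robot stores the holders, prices, ceilings, statuses and reserve. Its own payoffs and resource data then suffice to determine its allowed bids.

To select a bid, each robot that has an allowed bid proposes one, together with its working payoffs for the tasks involved. For Δ steps, robots forward the best proposal they have seen, ranking entry bids first and then smaller identifiers. All robots apply the winning proposal. If there is none, the phase ends, and Steps 3–5 are performed locally. The numbers $a_{\max}$ and $A$ are found by forwarding maxima.

All copies of the state remain equal, so Theorems 1–3 apply. From the empty assignment, the auction takes $O(\Delta nm^3(n+1/\varepsilon))$ communication steps, with $O(m)$ numbers per message.

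## V. HARDNESS RESULTS

Call a robot *two-mode* if it has one *heavy* task of weight $N_i$ and $N_i$ *light* tasks of weight 1, and all other tasks exceed its budget. Such a robot chooses between its heavy task and any set of its light tasks, so its best response is immediate.

*Theorem 4:* For every fixed $\delta>0$, finding a $(1+m^{-\delta})$-approximate equilibrium is PLS-complete for instances in which all robots are two-mode and each task is feasible for at most two robots. The same holds for exact equilibria.

Membership in PLS holds because an improving best response increases $F$. For hardness we reduce from FLIP, which is PLS-complete [17]. Its input is a Boolean circuit $g:\{0,1\}^q\to\{0,\dots,2^k-1\}$, and the goal is a string $x$ for which no single-bit change increases $g$. Let $\nu(x)$ be a best string among $x$ and its neighbors, chosen by a fixed rule.

### A. Gates and Cells

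Let $m_0$ be the number of tasks in the construction, and let $M=6m_0$. The layout will not depend on $M$. Each robot has an integer *level* $\ell\ge0$ and a *unit* $\mu=M^\ell$. An assignment is *settled* if

$$H_i(J,S)<a_i(J_i)+\mu_i\qquad\text{for all }i\text{ and all }S\in\mathcal F_i.$$

A robot is *off* if it holds its heavy task, in which case it holds nothing else. Otherwise it is *on*. A task is *available* to a robot if no other robot holds it. We use two types of robots.

A *gate* with threshold $K\ge1$ has a private heavy task of payoff $(K-\frac12)M\mu$. Its light tasks are at least $K$ *inputs* of payoff $M\mu$ and any number of *outputs* of payoff $2\mu$. We impose the following wiring rule.

**(W)** The other robot that can perform an output has payoff at most $\mu$ for it, where $\mu$ is the unit of the gate.

*Lemma 4:* In a settled assignment, a gate is on if and only if at least $K$ inputs are available. When on, it holds all its outputs.

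*Proof:* An off gate with $K$ available inputs gains $M\mu/2$ by taking them. An on gate with fewer has payoff at most $(K-1)M\mu+2m_0\mu$, so it gains at least $m_0\mu$ by taking its heavy task. By (W), an on gate gains at least $\mu$ by adding a missing output. ■

An output of one gate may be an input of any gate of lower level, since this obeys (W). A gate whose inputs all come from gates, and whose threshold is its number of inputs, computes their NOR.

A *cell* has as light tasks one *control* task of payoff $2\mu$ and $d\ge1$ *core* tasks of payoff $M^6\mu$. Its heavy task has payoff $(dM^6+1)\mu$. One other robot can perform that heavy task, with payoff $M^5\mu$.

*Lemma 5:* In a settled assignment, an on cell holds all its core tasks. If a cell's heavy task is available, then the cell is off when its control task is unavailable, and on when all its light tasks are available.

*Proof:* An on cell that misses a core task gains at least $(M^6-M^5-1)\mu\ge\mu$ by taking its heavy task, even if that task is held. If the heavy task is available, an on cell without its control task gains at least $\mu$ by taking it. An off cell whose light tasks are all available gains $\mu$ by taking them. ■

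### B. Registers and Towers

For $t=1,\dots,k$, use the standard encoding of circuits to build a CNF formula $\psi_t$. Its variables are $x\in\{0,1\}^q$, bits $z_1,\dots,z_{t-1}$ and auxiliary variables. A pair $(x,z)$ extends to a satisfying assignment exactly when

$$g(x)\ge\sum_{s<t}z_s2^{k-s}+2^{k-t},\tag{6}$$

and the extension can be computed in polynomial time. Add the clause $(u\vee\neg u)$ for each variable $u$, and call its two literal occurrences *designated*. Let $K_t$ be the number of clauses.

Let $G_t$ be the graph on literal occurrences in which two are adjacent if they share a clause or are complementary. Its independent sets have size at most $K_t$. One of size $K_t$ encodes a satisfying assignment through its designated vertices. Conversely, a satisfying assignment gives such a set by choosing a true literal in each clause.

*Register* $(t,h)$ consists of the following robots.

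- Each vertex of $G_t$ has a cell at level $h$. Each edge is a core task of its two endpoints. Each cell has a further core task, its *report*.
- The *checker* is a gate at level $h+4$ with threshold $K_t$. Its inputs are the heavy tasks of the cells.
- The *inverter* is a gate at level $h+3$ with threshold 1. Its input is an output of the checker.
- Each vertex has a *reader*, a gate at level $h+2$ with threshold 2. Its inputs are the cell's report and an output of the inverter.

In a settled assignment, Lemmas 4 and 5 give three properties.

**(R1)** The on cells form an independent set.

**(R2)** The checker is on exactly when $K_t$ cells are on.

**(R3)** A reader is on exactly when the checker is on and its cell is off.

*Tower* $t$ consists of the registers $(t,0),\dots,(t,T_t)$, with $T_t$ chosen below. For $h<T_t$, each reader of $(t,h)$ has an output that is the control task of the same vertex in $(t,h+1)$. This obeys (W), as $2M^{h+1}\le M^{h+2}$. Let $y_t=1$ if the top checker of tower $t$ is on, and $y_t=0$ otherwise.

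For each $s<t$ and each $h$, give the top checker of tower $s$ an output that is a core task of the designated vertex $\neg z_s$ in register $(t,h)$. Call this vertex *blocked* when $y_s=1$. By Lemmas 4 and 5, the cells of blocked vertices are off.

Finally, a *controller* reads the states of all top checkers and top readers, and computes one bit for each $t$ and each vertex $v$ of $G_t$, as follows.

1. Let $Y=\sum_ty_t2^{k-t}$. If $Y=0$, let $\hat x=0^q$. Otherwise take the last tower with $y_t=1$, and set $\hat x_i=1$ exactly when its top reader for the designated vertex $x_i$ is off.
2. If $g(\nu(\hat x))\le Y$, set all bits to 1.
3. Otherwise $Y<2^k-1$. Let $t$ be the last index with $y_t=0$. For $z=(y_1,\dots,y_{t-1})$, the right side of (6) is $Y+1$, so $(\nu(\hat x),z)$ satisfies (6). Compute a corresponding independent set $I$ of size $K_t$. Set the bits $(t,v)$ with $v\in I$ to 0, and all other bits to 1.

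This function has a NOR circuit with polynomially many gates, say $D$, and $D$ does not depend on the heights of the towers. Implement the circuit by gates at levels $D,\dots,1$ in topological order. The gate for bit $(t,v)$ has an output that is the control task of $v$ in register $(t,0)$.

Set $T_t=D+2(k-t)$. The remaining wires then obey (W):

- Top checkers and top readers have levels above $D$.
- Control tasks at level 0 have payoff $2\le M$ for their cells.
- A blocking task has payoff $M^{h+6}\le M^{T_s+4}$ for its cell, because $h\le T_t\le T_s-2$.

The instance has polynomial size, and each task is feasible for at most two robots.

### C. Correctness of the Reduction

*Lemma 6:* In a settled assignment, $\hat x$ is a local optimum of $g$.

*Proof:* We first show that $g(\hat x)\ge Y$. This is clear if $Y=0$. Otherwise, by (R1)–(R3), the top register of the last tower with $y_t=1$ encodes a satisfying assignment with $x=\hat x$. Blocked cells are off, so $z_s\ge y_s$ for $s<t$. Then (6) gives the claim.

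Suppose that $\hat x$ is not a local optimum. Then $g(\nu(\hat x))>Y$, and the controller selects a tower $t$ with $y_t=0$. Call a register of this tower *driven* if the vertices with available control tasks form an independent set of size $K_t$ with no blocked vertex. By the controller's definition, $(t,0)$ is driven.

We claim that the checker of a driven register is on. Let $I$ be the independent set, and suppose that the checker is off. Then all heavy tasks are available to their cells, and by (R3) so are all reports. By Lemma 5, the cells outside $I$ are off, so they hold no edge tasks. A vertex of $I$ has no neighbor in $I$ and is not blocked. All its light tasks are therefore available, and its cell is on by Lemma 5. Thus $K_t$ cells are on, contradicting (R2).

If the checker of $(t,h)$ is on, its on cells form an independent set of size $K_t$ with no blocked vertex. By (R3), exactly the readers of these vertices are off. Hence $(t,h+1)$ is driven whenever $h<T_t$. By induction the top checker is on, contradicting $y_t=0$. ■

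*Proof of Theorem 4:* Every robot's payoff is less than $M^7$ times its unit. So every $(1+M^{-7})$-approximate equilibrium is settled. Add tasks that no robot can perform until $m\ge M^{7/\delta}$, keeping $M$ fixed. The size remains polynomial. Every $(1+m^{-\delta})$-approximate equilibrium, and in particular every exact one, is now settled. By Lemma 6 it yields a solution of FLIP in polynomial time. ■

Two consequences follow, unless all PLS problems can be solved in polynomial time. No algorithm finds a $(1+\varepsilon)$-approximate equilibrium in time polynomial in the input size and $1/\varepsilon$. Also, no efficiently computable bidding order makes the auction of [1], with exact best responses, always finish in polynomially many iterations.

## VI. SUMMARY

We studied how closely the equilibrium condition of the MR-GAP auction can be met in polynomial time. With an α-approximate knapsack subroutine, an auction with a decreasing reserve, payoff ceilings and a temporary bonus reaches a 2.62α-approximate equilibrium. Its number of bids is polynomial in $n$, $m$ and $1/\varepsilon$, and it preserves the payoff of any starting assignment up to $\varepsilon\,\mathrm{OPT}$. Reaching the factor $1+m^{-\delta}$ is PLS-complete already for two-mode robots. We have not determined the smallest constant factor achievable in polynomial time.
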